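# Optimal treatment rules from fused randomized trials when no trial measures every effect modifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching a treatment to a patient requires knowing how the patient's characteristics modify its effect. Randomized trials are often pooled for this purpose, but they rarely record the same characteristics, and there may be no trial that records them all. We determine, for every pattern of measured modifiers, how much such a fusion can guarantee. The benchmark is a routing tree, which uses a patient's characteristics to select one trial and then follows that trial. Consider two treatments, a binary outcome and effects of size $\delta$. The largest amount by which any rule can be guaranteed to beat the best routing tree is either zero, of exact order $\delta^{r/(r-1)}$, or of exact order $\delta$. The case and the integer $r$ depend only on which trial measured what, and the last case occurs exactly when the pattern contains a β-cycle. Without a β-cycle, every rule whose value is identified is a routing tree, for any number of treatments, and the best one can be learned by sequential regression. As a by-product, we characterize the response patterns on which every missing-at-random mechanism can be generated sequentially.

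## 1. Introduction

A dynamic treatment rule maps a patient's characteristics to a treatment. The rule with the best mean outcome is the optimal dynamic treatment rule (ODTR; Murphy, 2003). One trial is seldom enough to learn it, which motivates fusing several (Brantner et al., 2023).

Trials written under different protocols record different effect modifiers. Williams, Rudolph and Díaz (2025) study the case in which one trial records every modifier and another omits a discrete one. They show that the ODTR is determined by the sign of a *conditional proxy effect* (CPE), the conditional average treatment effect multiplied by the conditional probability of the omitted modifier, and they estimate the CPE from both trials. Their identification argument needs the complete trial.

We ask what fusion can deliver when there is no complete trial. The ODTR is then generally not identified, but a rule may still carry a guarantee that holds under every distribution consistent with the trials. One way to obtain a guarantee is to send each patient to a single trial whose evidence applies to them. Can combining the trials in any other way guarantee more?

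Theorem 2.3 answers this for every pattern of measured modifiers, with matching upper and lower bounds. For some patterns, including every pair of trials, nothing more can be guaranteed. For the remaining β-acyclic patterns the gain is of higher order in the effect size, with an explicit exponent. For all other patterns it is of the same order as the effect. Theorem 2.2 describes all rules whose value is identified in β-acyclic patterns. Theorem 2.4 determines when trials that each show almost no effect can jointly certify a rule that helps almost everyone.

The closest earlier result is due to de Oliveira, Ishii and Lin (2026, Theorem 1). With two states, two actions and information sources of unknown correlation, they show that following the best single source is maximin. For trials that share no modifiers, Theorem 2.3(i) is essentially their theorem. Our subject is what overlap between trials changes. Cross and Manski (2002) and Li, Litvin and Manski (2023) bound conditional means given marginal ones, and Vorob'ev (1962) characterized the patterns on which consistent marginals always have a joint distribution. To our knowledge, the classification below, its exponents and the description of identified rules are new.

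### 1.1. Motivating application

Williams, Rudolph and Díaz fuse two trials of medications for opioid use disorder, only one of which recorded housing status. Suppose a further trial recorded fentanyl exposure but not housing. A clinician sees both variables, although no trial did. It is tempting to impute each variable where it is absent and fit a rule that uses both.

If the trials compare the same two medications, our results show that such a rule has no better guarantee than a simple one: use the shared covariates to decide whether to ask about housing or about fentanyl, and follow the corresponding trial. Any further claimed benefit rests on the imputation model. The conclusion changes if three trials each record a different pair out of three modifiers.

## 2. Learning a treatment rule without a complete trial

### 2.1. Notation

Let $\mathbf V=(V_1,\dots,V_J)$ be the modifiers. Each takes values in a standard Borel space, so it may be discrete, continuous or a vector. Trial $k\in\{1,\dots,K\}$ measures $\mathbf V_{M_k}$, where $M_k\subseteq\{1,\dots,J\}$, and assigns arms from a nonempty finite set $\mathcal A_k$. We call $(M_1,\dots,M_K)$ the *design*. Every modifier is measured by some trial, $\mathcal A=\bigcup_k\mathcal A_k$, and $M_0=\bigcap_kM_k$.

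We observe independent copies of $\mathbf O=(S,\mathbf V_{M_S},A,Y)$, where $S$ is the trial, $A$ is the arm, and $Y\in\{0,1\}$ indicates success. Let $P$ be the law of $\mathbf V$ and the counterfactual outcomes $(Y_a)_{a\in\mathcal A}$ in the pooled population.

We assume that $\mathbf V$ has a density $p$ with respect to a product probability measure $\nu$. Integrals are with respect to $\nu$, and relations between functions hold almost everywhere. For an integrable $g$, let $[g]_T$ be the function of $\mathbf v_T$ obtained by integrating out the other coordinates, and write $[g]_k=[g]_{M_k}$.

### 2.2. Choosing a target parameter

Let $f_a(\mathbf v)=P(Y_a=1\mid\mathbf V=\mathbf v)\,p(\mathbf v)$. With two arms, $\tilde\tau=f_1-f_0$ is the CPE, here weighted by the density of all the modifiers. The advantage of this scale is that ignoring a modifier amounts to integrating it out. Trial $k$ reveals $[\tilde\tau]_k$.

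A *rule* $d$ gives arm $a$ with probability $d_a(\mathbf v)$, and its value is $\psi_P(d)=\sum_a\int d_af_a$. A law $Q$ with densities $p^Q$ and $f_a^Q$ is *compatible* with $P$ if

$$[p^Q]_k=[p]_k\quad\text{and}\quad[f_a^Q]_k=[f_a]_k\qquad\text{for all }k\text{ and all }a\in\mathcal A_k.\tag{1}$$

**Definition 1.** The *guarantee* of $d$ is the infimum of $\psi_Q(d)$ over compatible $Q$. The *fused value* $\psi_{\rm fuse}$ is the supremum of the guarantee over all rules. A rule is *evaluable* if $\psi_Q(d)$ is the same for all compatible $Q$.

If one trial measures every modifier and includes every arm, $\psi_{\rm fuse}$ is the value of the ODTR.

**Definition 2.** A *routing tree* reads a patient's modifiers one at a time. When it stops, it names a trial $k$ that measured every modifier it has read, and an arm $a\in\mathcal A_k$. Each choice may depend only on the values read so far and on an independent random seed. We write $\psi_{\rm tree}$ for the largest value of a routing tree.

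The probability $\lambda_{k,a}$ that a tree names $(k,a)$ depends only on $\mathbf v_{M_k}$. The tree therefore has value $\sum_{k,a}\int\lambda_{k,a}[f_a]_k$ and is evaluable. In particular, $\psi_{\rm fuse}\ge\psi_{\rm tree}$.

### 2.3. Identification

We use three assumptions.

**A1.** *Consistency:* $Y=Y_A$.

**A2.** *Randomization and $S$-admissibility:* $(S,A)$ is independent of $(\mathbf V,(Y_a)_a)$ given $\mathbf V_{M_0}$, and $\pi_{k,a}=\Pr(S=k,A=a\mid\mathbf V_{M_0})>0$ for all $a\in\mathcal A_k$.

**A3.** *Joint positivity:* for some $\eta>0$, $\eta\le f_a\le p-\eta$ for all $a$.

Under A1 and A2, the law of $\mathbf O$ determines, and is determined by, the $\pi_{k,a}$ and the marginals in (1). The compatible laws are thus exactly those that the data cannot distinguish from $P$. We do not impose A3 on them. Doing so with $\eta$ unspecified would change no guarantee, because any compatible law can be mixed with a small amount of $P$.

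It follows that $\psi_{\rm fuse}$ limits every learning method at every sample size. If $\hat d$ is computed from the data, its mean is a rule that is the same under all compatible laws, so $\inf_Q\mathbb E\,\psi_Q(\hat d)\le\psi_{\rm fuse}$.

**Lemma 2.1.** *Under A3, a rule is evaluable if and only if there are bounded functions $g_{k,a}$ with*

$$d_a(\mathbf v)=\sum_{k:\,a\in\mathcal A_k}g_{k,a}(\mathbf v_{M_k})\qquad\text{for every }a.\tag{2}$$

All proofs are in the supplement. The terms in (2) may be negative, so evaluable rules can add and subtract evidence from different trials. Whether this yields anything beyond routing depends on the following standard property of the design (Fagin, 1983).

**Definition 3.** A *β-cycle* consists of $m\ge3$ trials and distinct modifiers $j_1,\dots,j_m$ such that, among these modifiers, the $i$th trial measures exactly $j_i$ and $j_{i+1}$, where $j_{m+1}=j_1$. A design with no β-cycle is *β-acyclic*.

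**Theorem 2.2.** *Suppose that the design is β-acyclic, with arbitrary sets of arms $\mathcal A_k$. Then every rule of the form (2) is a routing tree. Under A3, the evaluable rules are therefore exactly the routing trees, and a deterministic tree is optimal among them.*

### 2.4. The gain from fusion

We now allow all rules, evaluable or not. In this subsection every trial has the two arms $\{0,1\}$. A trial whose modifiers are contained in another's then adds nothing to (1), so we assume that no $M_k$ is contained in another.

**Definition 4.** The *overlap width* $r$ is the largest number of sets among $M_k\cap M_1,\dots,M_k\cap M_K$ of which none contains another, maximized over $k$.

A β-cycle forces $r\ge2$. We measure effect size by the largest CPE visible in any trial, $\max_k\|[\tilde\tau]_k\|_\infty$. Fix the design and $\eta\in(0,1/4]$, and define

$$G(\delta)=\sup\,(\psi_{\rm fuse}-\psi_{\rm tree}).$$

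The supremum is over all modifier spaces, product measures $\nu$, and laws that satisfy A3 with this $\eta$ and have effect size at most $\delta$.

**Theorem 2.3.** *Every design falls into exactly one of the following cases.*

*(i) If $r=1$, then $\psi_{\rm fuse}=\psi_{\rm tree}$ for every law and every effect size, with or without A3. Moreover, there is a compatible law under which a deterministic routing tree is the ODTR.*

*(ii) If the design is β-acyclic and $r\ge2$, then for $0<\delta\le\eta\,2^{-K-r}$,*

$$\frac{\delta^{r/(r-1)}}{16(r-1)}\;\le\;G(\delta)\;\le\;2^K\Big(\frac{2^{K+r}}{\eta}\Big)^{1/(r-1)}\delta^{r/(r-1)}.$$

*(iii) If the design has a β-cycle, then for $0<\delta\le\eta\,2^{-K}$,*

$$\frac{\delta}{4(K-1)}\;\le\;G(\delta)\;\le\;2^K\delta,$$

*and the lower bound is achieved by an evaluable rule.*

Routing is therefore maximin to first order in the effect size if and only if the design is β-acyclic. The constants do not depend on the number of modifiers, their dimensions or their smoothness. Part (iii) also shows that β-acyclicity cannot be weakened in Theorem 2.2.

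**Remark 1.** The lower bound in (ii) uses modifiers with many levels. If the modifier spaces are finite and the design is β-acyclic, then $\psi_{\rm fuse}=\psi_{\rm tree}$ as soon as $\delta\le\eta\min_{k,\mathbf v}\nu(\mathbf V_{M_k}=\mathbf v_{M_k})$.

**Remark 2.** Suppose that a registry supplies the joint law of the modifiers, so that compatible laws must also satisfy $p^Q=p$. The first-order dichotomy is unchanged. Part (iii) holds as stated, and $G(\delta)=O(\delta^{1+1/(rK-1)})$ for every β-acyclic design with $K\ge2$.

If $\eta$ may be arbitrarily small, a second threshold appears. A design is *α-acyclic* if its sets can be ordered so that each one meets the union of the earlier sets within a single earlier set. This is weaker than β-acyclicity. Let $\psi_0=\max_a\mathbb E Y_a$, and let $\psi_k$ be the best value of a rule that uses only $\mathbf V_{M_k}$.

**Theorem 2.4.** *(i) If the design is α-acyclic, then $\psi_{\rm fuse}-\psi_0\le\sum_k(\psi_k-\psi_0)$ for every law.*

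*(ii) Otherwise, for every $\epsilon>0$ there is a law on finite modifier spaces, satisfying A3 for some $\eta$, with $\psi_0=1/2$, $\psi_{\rm tree}\le1/2+\epsilon$ and $\psi_{\rm fuse}\ge1-\epsilon$.*

### 2.5. Estimation

Although treatment is given once, the best tree solves a sequential problem whose stages are decisions about what to read. We learn it by backward regression, as in Q-learning (Murphy, 2005).

A *state* is an intersection of one or more of the $M_k$. The *options* at a state $T$ are to move to a state $T'\supsetneq T$, or to give an arm $a\in\mathcal A_k$ of a trial with $M_k=T$. A β-acyclic design has at most $K(K+1)/2$ states.

**Algorithm 1 (backward regression over overlaps).** Visit the states in order of decreasing size. At state $T$:

1. For each available arm $a$, regress $Y$ on $\mathbf V_T$ among participants with $A=a$ in the trials that measure all of $T$. Call the fit $\hat q_{T,a}$.
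2. For each state $T'\supsetneq T$, regress $\hat u_{T'}(\mathbf V_{T'})$ on $\mathbf V_T$ in the trials that measure all of $T'$. Call the fit $\hat q_{T,T'}$.
3. Truncate the fits to $[0,1]$ and set $\hat u_T=\max_o\hat q_{T,o}$, where $o$ ranges over the options.

The learned tree $\hat t$ starts at $M_0$ and always takes a maximizing option.

Any regression method may be used. By A1 and A2, the targets of the regressions are $q_{T,a}=\mathbb E[Y_a\mid\mathbf V_T]$ and $q_{T,T'}=\mathbb E[\hat u_{T'}\mid\mathbf V_T]$, with the fitted function held fixed.

**Lemma 2.5.** *For every design, $\;\psi_{\rm tree}-\psi_P(\hat t)\le\sum_{T,o}\|\hat q_{T,o}-q_{T,o}\|_{L_1(P)}$.*

Nothing is imputed, and no regression involves more modifiers than a single trial measured. In cases (i) and (ii) of Theorem 2.3, the guarantee of $\hat t$ falls short of the best guarantee of any rule by at most the sum of the regression errors plus $G(\delta)$. When the $\pi_{k,a}$ are known, the mean of $\hat\lambda_{S,A}Y/\pi_{S,A}$ over a held-out sample is unbiased for the value of $\hat t$.

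## 3. Application to trial networks and nonmonotone missing data

### 3.1. Classifying a network of trials

The case to which a network belongs can be read from its case report forms before any outcomes are shared. Table 1 gives examples. Adding modifiers that every trial measures changes no entry.

*Table 1. Classification of some designs.*

| Design | Structure | Order of $G(\delta)$ | α-acyclic |
|---|---|---|---|
| Any two trials, or a common core plus unshared modifiers | $r=1$ | $0$ | yes |
| $\{1,2\},\{2,3\},\{3,4\}$ | β-acyclic, $r=2$ | $\delta^2$ | yes |
| $\{1,2,3\},\{1,4\},\{2,5\},\{3,6\}$ | β-acyclic, $r=3$ | $\delta^{3/2}$ | yes |
| $\{1,2,3\},\{1,2,4\},\{2,3,5\},\{1,3,6\}$ | β-cycle | $\delta$ | yes |
| $\{1,2\},\{2,3\},\{1,3\}$ | β-cycle | $\delta$ | no |

### 3.2. When is missingness at random sequential?

Now let $M_1,\dots,M_K$ be the possible response patterns in a missing data problem, including the complete pattern. A mechanism is missing at random (MAR) if the probability of pattern $k$ depends only on $\mathbf v_{M_k}$. It is *randomized monotone* if it can be generated by observing variables one at a time, with each choice depending only on chance and on the values already observed.

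Robins and Gill (1997) proposed randomized monotone mechanisms as the plausible ways for MAR to arise, and noted that some MAR mechanisms are not of this form. Mathur et al. (2026) characterize MAR through causal graphs. Theorem 2.2 determines the sets of patterns on which the two notions coincide.

**Corollary 3.1.** *If the patterns are β-acyclic, every MAR mechanism is randomized monotone, $\nu$-almost everywhere. Otherwise there is a MAR mechanism on binary variables, with positive probability of a complete record at every $\mathbf v$, that is not randomized monotone.*

## 4. Discussion

We classified what fused trials can guarantee for a treatment rule when none of them measures every modifier. In β-acyclic designs, fusion helps by improving precision and by letting different patients draw on different trials. To first order in the effect size it can guarantee nothing more. A β-cycle allows rules that combine evidence in a way that no routing reproduces.

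### 4.1. Role of the assumptions

A2 requires the trial populations to differ only through covariates that all trials measure. Our rules may use every recorded covariate, whereas Williams, Rudolph and Díaz also allow covariates used only for adjustment. We place no model on the conditional effect. A correct model, such as additivity, can identify more, and our results quantify how much of a claimed benefit would survive without it.

Theorems 2.3 and 2.4 concern binary outcomes, two common arms and the maximin criterion. We have not determined the exponents when the arms differ between trials, nor the sharp exponent in Remark 2. The results also do not say that the best tree is close to the true ODTR, which may depend on interactions that no trial can see.

## Supplementary material

### S.1. Preliminaries

We use three known facts about set systems (Brouwer and Kolen, 1980; Beeri et al., 1983; Fagin, 1983; see Brault-Baron, 2014, for a unified treatment).

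- **H1.** In a β-acyclic design the modifiers can be numbered so that, for each $j$, the sets $M_k\cap\{1,\dots,j\}$ with $j\in M_k$ are totally ordered by inclusion. We always use this numbering.
- **H2.** Any family obtained from a β-acyclic design by deleting trials and modifiers is α-acyclic.
- **H3.** If a design is not α-acyclic, there is a set $X$ of $m\ge3$ modifiers such that the maximal sets among the $M_k\cap X$ are either all the $(m-1)$-subsets of $X$ or the edges of a cycle through $X$.

Suppose that $g(\mathbf v_T)$ and $g'(\mathbf v_{T'})$ are nonnegative and have the same marginal on $T\cap T'$. Their *join* is $g\bowtie g'=gg'/[g]_{T\cap T'}$, with $0/0=0$. It has marginals $g$ on $T$ and $g'$ on $T'$.

Every routing tree can be represented as a walk on the states of Section 2.5. Whenever the tree has read a set $R$, let it also read the rest of $\bigcap\{M_k:M_k\supseteq R\}$, and let it read all of $M_k$ before naming $k$. Ignoring the extra values leaves the rule unchanged. The probability $\lambda_{T,o}\in[0,1]$ of visiting $T$ and taking option $o$ depends only on $\mathbf v_T$. These probabilities satisfy

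$$\sum_o\lambda_{M_0,o}=1,\qquad\sum_o\lambda_{T,o}=\sum_{T''\subsetneq T}\lambda_{T'',T}\quad(T\ne M_0),\tag{3}$$

and the rule is $t_a=\sum_T\lambda_{T,a}$. Conversely, any such solution of (3) is realized by choosing $o$ at $T$ with probability proportional to $\lambda_{T,o}$.

The solutions form a bounded, closed, convex subset of an $L_2$ space, so they are weakly compact. Their linear image, the set of routing trees, is therefore convex and closed in $L_2$. Being uniformly bounded, it is also closed in $L_1$.

### S.2. Proof of Lemma 2.1

If (2) holds, then $\psi_Q(d)=\sum_{k,a}\int g_{k,a}[f_a]_k$ for every compatible $Q$.

Conversely, fix $a$. Because $\nu$ is a product measure, the maps $g\mapsto[g]_k$ are commuting orthogonal projections in $L_2(\nu)$. Hence

$$D=\prod_{k:\,a\in\mathcal A_k}\big(\mathrm{Id}-[\,\cdot\,]_k\big)$$

is an orthogonal projection. The function $h=Dd_a$ satisfies $|h|\le2^K$, and $[h]_k=0$ whenever $a\in\mathcal A_k$.

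By A3, $f_a+\eta2^{-K}h$ lies between $0$ and $p$. Substituting it for $f_a$ gives a compatible law and changes the value of $d$ by $\eta2^{-K}\int h^2$. If $d$ is evaluable, then $Dd_a=0$, and expanding the product gives (2). ∎

### S.3. Densities with prescribed marginals

Throughout this subsection the design is β-acyclic. The first statement of the next lemma is the classical Markov extension (Vorob'ev, 1962). The bound on its other marginals, which is where $r$ enters, uses a collapsibility argument of the kind in Asmussen and Edwards (1983).

**Lemma S.1 (extension).** *Let $L$ be a nonempty set of trials, and let $g$ be integrable with $[g]_l\ge0$ for $l\in L$. There is a function $\mathrm{Ext}_Lg\ge0$ with $[\mathrm{Ext}_Lg]_l=[g]_l$ for $l\in L$. If $0<\theta\le[g]_l\le B$ for $l\in L$, then*

$$[\mathrm{Ext}_Lg]_k\le B^r\theta^{1-r}\ \text{ for every trial }k,\qquad\mathrm{Ext}_Lg\le B^K\theta^{1-K}.$$

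*Proof.* If some trial in $L$ measures $j$, let $N_j$ be the largest of the sets $M_l\cap\{1,\dots,j\}$ with $l\in L$ and $j\in M_l$. It exists by H1. Put $\kappa_j=[g]_{N_j}/[g]_{N_j\setminus\{j\}}$. Put $\kappa_j=1$ where the denominator vanishes, or if no trial in $L$ measures $j$. Each $\kappa_j$ is a conditional density for $v_j$ given the earlier coordinates. Define

$$h=\mathrm{Ext}_Lg=\Big(\int g\Big)\prod_j\kappa_j.$$

We show by induction on $j$ that $h$ and $g$ have the same marginal on $M_l\cap\{1,\dots,j\}$ for each $l\in L$. Only trials that measure $j$ need checking. The induction hypothesis gives agreement on $N_j\setminus\{j\}$. Multiplying by $\kappa_j$ gives agreement on $N_j$, which contains all the sets in question. This proves the first statement.

For the bounds, fix $k$. Let $I$ be the longest initial segment of $M_k$ that is contained in some $M_l$ with $l\in L$, and take $j\in M_k\setminus I$. If $N_j$ is defined, it does not contain $M_k\cap\{1,\dots,j\}$, so H1 gives $N_j\subseteq M_k$. Integrating out the coordinates outside $M_k$, from last to first, therefore gives

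$$[h]_k=[h]_I\prod_{j\in M_k\setminus I}\kappa_j.$$

Each factor depends only on the coordinates in one overlap $M_k\cap M_l$ with $l\in L$.

Let $T_1,\dots,T_s$ be the distinct maximal overlaps of this form, so that $s\le r$. By H2, order them so that $R_i=T_i\cap(T_1\cup\dots\cup T_{i-1})$ lies in a single earlier set. A positive density $u=\prod_i\phi_i(\mathbf v_{T_i})$ satisfies

$$u=[u]_{T_1}\prod_{i=2}^s\frac{[u]_{T_i}}{[u]_{R_i}}$$

(Lauritzen, 1996). Indeed, $\phi_s/[\phi_s]_{R_s}=[u]_{T_s}/[u]_{R_s}$, and one can absorb $[\phi_s]_{R_s}$ into an earlier factor and repeat.

Apply this to $u=[h]_k$. Every marginal on the right is a marginal of some $[g]_l$ with $l\in L$, so it lies in $[\theta,B]$. Thus $[h]_k\le\theta(B/\theta)^s\le\theta(B/\theta)^r$. Applying the same formula to $h$ and the maximal sets among the $M_l$, $l\in L$, gives the second bound. ∎

We omit $L$ when it contains all trials. A *routing* is a routing tree that names a trial but no arm. The next lemma is the min–max identity behind Theorems 2.2 and 2.3(ii). Elimination in the order H1 is a standard device for totally balanced systems (Hoffman, Kolen and Sakarovitch, 1985).

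**Lemma S.2 (covering).** *Let $w_k(\mathbf v_{M_k})\ge0$ be integrable. There are a function $c\ge0$ and a deterministic routing, with indicator $\lambda_k$ of naming trial $k$, such that*

$$[c]_k\ge w_k\ \text{ for all }k,\qquad\int c=W:=\sum_k\int\lambda_kw_k.$$

*Proof.* We use induction on $J$, allowing equal, nested and empty sets. If $J=0$, take $c=\max_kw_k$ and name a maximizer.

For $J\ge1$, use H1 to label the trials that measure $J$ so that $M_1\subseteq\dots\subseteq M_m$. Write $M_i'=M_i\setminus\{J\}$ and define

$$\bar w_m=w_m,\qquad\bar w_i=\max\{w_i,[\bar w_{i+1}]_{M_i}\}\ \ (i<m),\qquad w_i'=[\bar w_i]_{M_i'}.$$

Apply the induction hypothesis to the design without modifier $J$, using $w_i'$ for $i\le m$ and $w_k$ for $k>m$. This gives a function $c'$ and a routing with indicators $\lambda_k'$.

*The routing.* When the reduced routing names $i\le m$, enter stage $i$. At stage $i$, read all of $M_i$, name $i$ if $w_i=\bar w_i$, and otherwise pass to stage $i+1$. Let $\sigma_i$ indicate that stage $i$ is reached. It depends only on $\mathbf v_{M_i}$, and $\sigma_1=\lambda_1'$, $\sigma_{i+1}=\lambda_{i+1}'+\sigma_i-\lambda_i$ and $\sigma_m=\lambda_m$. By construction,

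$$\int\sigma_i\bar w_i=\int\lambda_iw_i+\int(\sigma_i-\lambda_i)\bar w_{i+1},$$

where the last term is absent for $i=m$. Summing over $i$ gives $\sum_i\int\lambda_iw_i=\sum_i\int\lambda_i'\bar w_i=\sum_i\int\lambda_i'w_i'$. Hence $W=\int c'$.

*The cover.* We construct $c_i(\mathbf v_{M_i})\ge\bar w_i$ with $[c_i]_{M_i'}=[c']_{M_i'}$ and $[c_{i+1}]_{M_i}=c_i$. Start with $c_1=\bar w_1+[c']_{M_1'}-w_1'$. Given $c_i$, the functions

$$x=c_i-[\bar w_{i+1}]_{M_i},\qquad x'=[c']_{M_{i+1}'}-w_{i+1}'$$

are nonnegative. On $M_i\cap M_{i+1}'=M_i'$ both have marginal $[c']_{M_i'}-[\bar w_{i+1}]_{M_i'}$. So $c_{i+1}=\bar w_{i+1}+x\bowtie x'$ has the required properties.

Finally, set $c=c_m\bowtie c'$. Then $[c]_i=c_i\ge w_i$ for $i\le m$, $[c]_k=[c']_k\ge w_k$ for $k>m$, and $\int c=\int c'$. ∎

This cover may be highly concentrated. The next lemma spreads it out at a small cost in mass.

**Lemma S.3 (bounded covering).** *In Lemma S.2, suppose that $w_k\le1$ for all $k$, and let $0<\theta\le1$. There is a function $c\ge0$ with*

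$$w_k\le[c]_k\le2^{K+r}\theta^{1-r}\ \text{ for all }k,\qquad\int c\le W+2^K\theta,\qquad c\le4^K\theta^{1-K}.$$

*Proof.* Let $c^\circ$ be the cover from Lemma S.2, and put $\phi_k=w_k/[c^\circ]_k\in[0,1]$, with $0/0=0$. Split $c^\circ$ into the pieces

$$\gamma_L=c^\circ\prod_{k\in L}\phi_k\prod_{k\notin L}(1-\phi_k),\qquad L\subseteq\{1,\dots,K\}.$$

Then $\sum_{L\ni k}[\gamma_L]_k=[c^\circ\phi_k]_k=w_k$. In particular, $\theta\le[\gamma_L+\theta]_l\le2$ for $l\in L$. Define

$$c=\sum_{L\ne\emptyset}\mathrm{Ext}_L(\gamma_L+\theta).$$

The terms with $L\ni k$ give $[c]_k\ge w_k$. The total mass is at most $\int c^\circ+2^K\theta$. The remaining bounds follow from Lemma S.1 with $B=2$. ∎

### S.4. Proof of Theorem 2.2

Suppose that $d$ has the form (2) but is not a routing tree. The trees form a closed convex set in $L_1$, so there are bounded functions $h_a$ with

$$\sum_a\int d_ah_a>\sup_t\sum_a\int t_ah_a.$$

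Adding a common constant, we may assume that $h_a\ge0$.

Apply Lemma S.2 with $w_k=\max_{a\in\mathcal A_k}[h_a]_k$. Complete its routing to a tree $t$ by reading all of $M_k$ and giving a maximizing arm. Then $\sum_a\int t_ah_a=W=\int c$.

Fix $a$ and let $L=\{k:a\in\mathcal A_k\}$. The function $c-h_a$ has nonnegative marginals on the trials in $L$. By (2) and Lemma S.1,

$$\int d_a(c-h_a)=\int d_a\,\mathrm{Ext}_L(c-h_a)\ge0.$$

Summing over $a$ gives $\sum_a\int d_ah_a\le\int c$, a contradiction. The statement about evaluable rules follows from Lemma 2.1, and Section S.7 shows that a deterministic tree is optimal. ∎

### S.5. Proof of Theorem 2.3

Under any compatible $Q$, every rule satisfies

$$\psi_Q(d)=\mathbb EY_0+\int d_1\tilde\tau^Q\le\mathbb EY_0+\int(\tilde\tau^Q)_+.\tag{4}$$

For each upper bound we construct a compatible law that makes the right side small.

**Part (i).** We first join pairs of densities while preserving their common mass.

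**Lemma S.4.** *For $i=1,2$, let $b_i^+$ and $b_i^-$ be nonnegative integrable functions of $\mathbf v_{T_i}$. Suppose that $[b_1^\pm]_T=[b_2^\pm]_T$, where $T=T_1\cap T_2$. Then there are $b^\pm\ge0$ on $T_1\cup T_2$ with marginals $b_i^\pm$ and*

$$[(b^+-b^-)_+]_T\le\max_i\,[(b_i^+-b_i^-)_+]_T.$$

*Proof.* Let $o_i=[\min(b_i^+,b_i^-)]_T$, $o=\min(o_1,o_2)$ and $e_i=(o/o_i)\min(b_i^+,b_i^-)$, with $0/0=0$. Set

$$b^\pm=e_1\bowtie e_2+(b_1^\pm-e_1)\bowtie(b_2^\pm-e_2).$$

These have the stated marginals. Also $(b^+-b^-)_+\le b^+-e_1\bowtie e_2$, and the marginal of the right side on $T$ is $[b_1^+]_T-o=\max_i[(b_i^+-b_i^-)_+]_T$. ∎

Let $b^+$ and $b^-$ be $p$ times the conditional probabilities that $(Y_1,Y_0)=(1,0)$ and $(0,1)$, respectively. Then $\tilde\tau=b^+-b^-$. For a nonempty set $L$ of trials, let $U_L$ and $I_L$ be the union and intersection of their modifier sets.

We claim that there are $b_L^\pm\ge0$ on $U_L$, with $[b_L^\pm]_k=[b^\pm]_k$ for $k\in L$, and a deterministic tree $t^L$ using only trials in $L$, such that

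$$[(b_L^+-b_L^-)_+]_{I_L}\le[t_1^L\tilde\tau]_{I_L}.\tag{5}$$

For $L=\{k\}$, take $b_L^\pm=[b^\pm]_k$ and give arm 1 exactly when $[\tilde\tau]_k>0$.

Let $|L|\ge2$. Since $r=1$, the sets of trials that measure any two modifiers are nested or disjoint. Otherwise a trial measuring both would have incomparable overlaps with two trials that each measure only one of them.

Among the modifiers in $U_L\setminus I_L$, choose one whose set $L_1$ of measuring trials in $L$ is maximal, and let $L_2=L\setminus L_1$. A modifier measured in both $L_1$ and $L_2$ has a set of measuring trials that strictly contains $L_1$, so it lies in $I_L$. Hence $U_{L_1}\cap U_{L_2}=I_L$.

Join the pairs $b_{L_1}^\pm$ and $b_{L_2}^\pm$, given by induction, using Lemma S.4. Let $t^L$ read $I_L$ and then run whichever $t^{L_i}$ has the larger $[t_1^{L_i}\tilde\tau]_{I_L}$. Integrating (5) for $L_1$ and $L_2$ down to $I_L$ proves (5) for $L$.

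Now take $L$ to be all trials. Replace $b^\pm$ by $b_L^\pm$ and keep the densities of the types $(0,0)$ and $(1,1)$. This defines a compatible $Q$. By (4) and (5), every rule has $\psi_Q(d)\le\psi_P(t^L)=\psi_Q(t^L)$, which proves (i).

**Upper bound in (ii).** Take $w_k=([\tilde\tau]_k)_+/\delta\le1$. Completing the routing of Lemma S.2 by giving arm 1 exactly when $[\tilde\tau]_k>0$ shows that $\mathbb EY_0+\delta W\le\psi_{\rm tree}$.

Apply Lemma S.3 with $\theta=(2^{K+r}\delta/\eta)^{1/(r-1)}\le1$. Then

$$[\tilde\tau]_k\le\delta[c]_k\le\eta\qquad\text{for all }k.$$

Define $Q$ by giving the four values of $(Y_1,Y_0)$ the densities

$$\begin{aligned}(1,0)&:\ \delta c,&(0,1)&:\ \mathrm{Ext}(\delta c-\tilde\tau),\\(1,1)&:\ \mathrm{Ext}(f_1-\delta c),&(0,0)&:\ \mathrm{Ext}(p-f_0-\delta c).\end{aligned}$$

By the preceding inequality and A3, the three arguments of $\mathrm{Ext}$ have nonnegative marginals on every trial, so Lemma S.1 applies.

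On each trial, the two types with $Y_1=1$ sum to $[f_1]_k$, the two with $Y_0=1$ sum to $[f_1-\tilde\tau]_k=[f_0]_k$, and all four sum to $[p]_k$. Thus $Q$ is a compatible law. Since $\tilde\tau^Q\le\delta c$, (4) gives

$$\psi_{\rm fuse}\le\mathbb EY_0+\delta(W+2^K\theta)\le\psi_{\rm tree}+2^K\delta\theta.$$

**Upper bound in (iii).** With $D$ as in Section S.2, let $\tilde\tau'=\tilde\tau-D\tilde\tau$. It has the same trial marginals as $\tilde\tau$. It is a signed sum of fewer than $2^K$ marginals of the functions $[\tilde\tau]_k$, so $|\tilde\tau'|\le2^K\delta\le\eta$. Replacing $f_1$ by $f_0+\tilde\tau'$ gives a compatible law. By (4), $\psi_{\rm fuse}\le\mathbb EY_0+2^K\delta\le\psi_{\rm tree}+2^K\delta$.

**Lower bounds.** One construction serves both cases. Suppose that trials $1,\dots,m$, with $m\ge2$, have subsets $T_i\subseteq M_i$ such that $T_i\not\subseteq M_{i'}$ for distinct $i,i'\le m$.

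Let $V_j=(\xi_j,\zeta_{j1},\dots,\zeta_{jm})$, where $\xi_j$ is uniform on a finite set, the $\zeta_{ji}$ are uniform signs, and all components are independent. Let $\nu$ be this law, so that $p=1$. We will choose events $B_i$, determined by $(\xi_j)_{j\in T_i}$, and numbers $q$ and $\rho$ with two properties:

- For each $j\in T_i$, the conditional probability of $B_i$ given all modifiers other than $V_j$ is $q$.
- Every compatible law gives $\bigcap_iB_i$ probability $\rho$.

We first show that every routing satisfies

$$\sum_{i\le m}\Pr(\text{it names }i,\ B_i)\le q.\tag{6}$$

We may assume that it reads all of $M_i$ before naming $i$. Let $F_i$ be the event that at some time the set $R$ already read satisfies $T_i\subseteq R\subseteq M_i$. Naming $i$ implies $F_i$. The $F_i$ are disjoint, because $R$ only grows and $T_i\not\subseteq M_{i'}$.

Partition $F_i$ according to the last member $j$ of $T_i$ to be read. That part of $F_i$ is decided before $V_j$ is seen, so it depends only on the seed and the other modifiers. Hence $\Pr(F_i\cap B_i)=q\Pr(F_i)$, and (6) follows.

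Now let $\chi_i=\prod_{j\in M_i}\zeta_{ji}$, and define the law by

$$f_0=\tfrac12,\qquad\tilde\tau=\delta\sum_{i\le m}\mathbf 1_{B_i}\chi_i.$$

No trial's modifiers are contained in another's, so $[\tilde\tau]_k=\delta\mathbf 1_{B_k}\chi_k$ for $k\le m$ and $[\tilde\tau]_k=0$ otherwise. The effect size is $\delta$, and A3 holds because $m\delta\le1/4$. Since $\int\tilde\tau=0$, (6) shows that every tree satisfies

$$\psi_P(t)-\tfrac12=\tfrac12\sum_k\int(\lambda_{k,1}-\lambda_{k,0})[\tilde\tau]_k\le\frac{\delta q}{2}.$$

Let $d_1$ be the truncation to $[0,1]$ of

$$g=\frac12+\frac1{2(m-1)}\sum_{i\le m}\mathbf 1_{B_i}\chi_i.$$

Then $d_1=g$ outside $\bigcap_iB_i$, and $|d_1-g|\le1/\{2(m-1)\}$ everywhere. The function $g$ is a sum of functions of single trials, so every compatible $Q$ has $\int g\tilde\tau^Q=\int g\tilde\tau=m\delta q/\{2(m-1)\}$. Using $|\tilde\tau^Q|\le p^Q$,

$$\psi_Q(d)-\tfrac12\ge\frac{m\delta q-\rho}{2(m-1)},\qquad\text{so}\qquad\psi_{\rm fuse}-\psi_{\rm tree}\ge\frac{\delta q-\rho}{2(m-1)}.\tag{7}$$

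*Case (ii).* Take $m=r$, and let $T_i=M_k\cap M_i$ be pairwise incomparable overlaps with one trial $k$. If $T_i\subseteq M_{i'}$, then $T_i\subseteq T_{i'}$, so the condition on the $T_i$ holds.

Let $\xi_j$ be uniform on $(\mathbb Z/N\mathbb Z)^r$, and let $B_i=\{\sum_{j\in T_i}\xi_{ji}=0\}$. Then $q=1/N$. The $B_i$ are independent and are all observed in trial $k$, so $\rho=N^{-r}$. Choose $N=\lceil(2/\delta)^{1/(r-1)}\rceil\le4\delta^{-1/(r-1)}$. Then $\rho\le\delta q/2$, and the bound in (7) is at least $\delta^{r/(r-1)}/\{16(r-1)\}$.

*Case (iii).* Take a β-cycle and let $T_i=\{j_i,j_{i+1}\}$. Let the $\xi_j$ be bits, and set

$$B_1=\{\xi_{j_1}\ne\xi_{j_2}\},\qquad B_i=\{\xi_{j_i}=\xi_{j_{i+1}}\}\quad(2\le i\le m).\tag{8}$$

These are the inconsistent constraints of the chained Bell inequality (Braunstein and Caves, 1990). Here $q=1/2$ and $\bigcap_iB_i=\emptyset$. Thus $\rho=0$, the rule $d_1=g$ is evaluable, and (7) gives $\delta/\{4(m-1)\}\ge\delta/\{4(K-1)\}$. ∎

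**Proof of Remark 1.** In the upper bound for (ii), use the cover of Lemma S.2 in place of that of Lemma S.3. It has $\int c=W\le1$, so the stated condition gives $\delta[c]_k\le\eta$. The same construction then yields $\psi_{\rm fuse}\le\mathbb EY_0+\delta W\le\psi_{\rm tree}$. ∎

**Proof of Remark 2.** Restricting the compatible laws preserves the lower bounds, and the upper bound in (iii) leaves $p$ unchanged.

For a β-acyclic design, take $w_k$ as above and $c$ from Lemma S.3, and let $g=c+\theta-\tilde\tau/\delta$. Its trial marginals lie between $\theta$ and $O(\theta^{1-r})$, so $\mathrm{Ext}\,g=O(\theta^{1-rK})$ by Lemma S.1. The function $\tilde\tau'=\delta(c+\theta-\mathrm{Ext}\,g)$ has the same trial marginals as $\tilde\tau$. It satisfies $|\tilde\tau'|\le\eta$ when $\theta$ is a sufficiently large multiple of $\delta^{1/(rK-1)}$, and this $\theta$ is at most one for small $\delta$. Replace $f_1$ by $f_0+\tilde\tau'$. Since $\tilde\tau'\le\delta(c+\theta)$, (4) bounds the gain by $(2^K+1)\delta\theta$. ∎

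### S.6. Proof of Theorem 2.4

Label the arms so that $\psi_0=\mathbb EY_0$. Then $\psi_k-\psi_0=\int([\tilde\tau]_k)_+$.

*Part (i).* Join the pairs $([b^+]_k,[b^-]_k)$ one at a time by Lemma S.4, in the order given by α-acyclicity. Each overlap lies in an earlier trial, so the required marginals agree. Bounding each maximum by a sum gives a compatible law with $\int(\tilde\tau^Q)_+\le\sum_k\int([\tilde\tau]_k)_+$. Now apply (4).

*Part (ii).* Take $X=\{1,\dots,m\}$ from H3, after relabeling, and make all other modifiers constant.

Suppose first that the maximal overlaps with $X$ are its $(m-1)$-subsets. Let $V_1,\dots,V_{m-1}$ be independent and uniform on $\{1,\dots,N\}$, and let $Z$ be an independent fair bit. Set

$$V_m=Z-\sum_{j<m}V_j,\qquad Y_1=Z,\qquad Y_0=1-Z,\qquad\Sigma=\sum_{j\le m}V_j.$$

If the overlaps instead form the cycle $1,2,\dots,m$, use this construction on $V_1,V_2,V_3$, with $\Sigma=V_1+V_2+V_3$, and set $V_4=\dots=V_m=V_3$. Every compatible law inherits these equalities, since consecutive modifiers are measured together.

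In both cases the trials fix the joint law of each pair of terms of $\Sigma$, and of each term with each $Y_a$. Every compatible $Q$ therefore satisfies

$$\mathbb E_Q(\Sigma-Y_1)^2=\mathbb E_Q(\Sigma-1+Y_0)^2=0.$$

The rule that gives arm 1 exactly when $\Sigma\ge1$ thus has guarantee one.

Each trial misses at least one term of $\Sigma$, together with any copies of it. The laws of its modifiers given $Z=0$ and $Z=1$ are then within $1/N$ in total variation, so $\psi_k\le1/2+1/(2N)$. Any tree has value $\mathbb EY_0+\sum_k\int\lambda_{k,1}[\tilde\tau]_k\le1/2+K/(2N)$. Choose $N\ge K/(2\epsilon)$.

To obtain A3, let $\nu$ be uniform and mix this law with a small amount of the uniform law on $(\mathbf V,Y_0,Y_1)$. This preserves $\psi_0=1/2$ and the bound on trees. The spaces are finite, so as the mixing weight tends to zero, every sequence of compatible laws has a subsequence converging to a law compatible with the original one. The guarantee of the rule therefore tends to one. ∎

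### S.7. Proof of Lemma 2.5

Hold the fits fixed, and let a tree $t$ have probabilities $\lambda_{T,o}$ as in (3). Because these depend only on $\mathbf V_T$,

$$\psi_P(t)=\sum_{T,a}\mathbb E[\lambda_{T,a}q_{T,a}],\qquad\mathbb E[\lambda_{T,T'}q_{T,T'}]=\mathbb E[\lambda_{T,T'}\hat u_{T'}].$$

Combining these identities with (3) gives

$$\psi_P(t)-\mathbb E\hat u_{M_0}=\sum_{T,o}\mathbb E[\lambda_{T,o}(q_{T,o}-\hat u_T)]\le\sum_{T,o}\mathbb E[\lambda_{T,o}(q_{T,o}-\hat q_{T,o})].$$

Equality holds for $\hat t$, which takes only maximizing options. Subtracting the two relations and using $|\lambda_{T,o}-\hat\lambda_{T,o}|\le1$ proves the lemma. With exact regressions the bound is zero, so a deterministic tree attains $\psi_{\rm tree}$.

To count the states, suppose that a minimal representation of some state as an intersection uses at least three trials. For each of three of these trials, there is a modifier that it lacks and the other two measure. This is a β-cycle. In a β-acyclic design every state is therefore an intersection of at most two trials. ∎

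### S.8. Proof of Corollary 3.1

Give each pattern its own arm, $\mathcal A_k=\{k\}$. A MAR mechanism is then a rule of the form (2). If the patterns are β-acyclic, Theorem 2.2 represents it as a routing tree. Reading the rest of $M_k$ upon naming $k$ gives a randomized monotone mechanism.

Otherwise take a β-cycle, which cannot include the complete pattern. Let the variables be independent fair bits $\xi_j$, and define $B_i$ by (8). Give the $i$th pattern of the cycle probability $\mathbf 1_{B_i}/(m-\tfrac12)$, and give the complete pattern the remaining probability. At most $m-1$ of the $B_i$ occur together, so the remainder is positive. The mechanism is MAR, but

$$\sum_{i\le m}\Pr(\text{pattern }i,\ B_i)=\frac{m}{2m-1}>\frac12.$$

By (6) with $q=1/2$, it is not randomized monotone. ∎
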